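\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\relu}{ReLU}

\title{Concise One-Layer Transformers Can Look Up\\ Consecutive Pairs If They Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hampe, Strobl, Angluin and Frank show that a 1-layer transformer of c-size (heads times embedding dimension times precision) $O(\log N)$ performs dictionary lookup over $N$ tokens if each key shares a position with its value.
If keys and values occupy consecutive positions, they prove a lower bound of $\Omega(N\log N)$, assuming that rounding does not affect the transformer's behavior.
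We show what happens without this assumption.
When the attention weights are rounded, the lower bound fails: two heads, embedding dimension $6$ and $O(\log N)$ bits suffice, giving optimal c-size.
This holds in fixed point and in IEEE floating point, for every order of summation.
When nothing is rounded, the task stays hard, even on average.
With $h$ heads, embedding dimension $d$, and $L$ feedforward layers of width $W=\Omega(N)$, the threshold for dictionaries of length $n$ is $hdL\log W=\Theta(n\log N)$.
\end{abstract}

\section{Introduction}

Retrieving the token that follows a given key is a standard example of a task for which a small transformer needs two attention layers.
This paper shows that the need for the second layer depends on how softmax is evaluated.

\paragraph{Dictionary Lookup and Conciseness.}
\citet{hampe} study this task for a vocabulary of $N$ tokens.
They measure a transformer by its \emph{c-size} $hdp$, for $h$ heads, embedding dimension $d$ and $p$ bits of precision, and call a family \emph{concise} if its c-size is polylogarithmic.
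Their main result separates two input formats.
With each key and its value in the \emph{same position}, one layer of c-size $O(\log N)$ suffices (their Theorem 3.1).
With the two in \emph{consecutive positions}, one layer needs c-size $\Omega(N\log N)$ (their Theorem 5.1), and they reach $O(\log N)$ by adding a second layer.

\paragraph{The Precision Assumption.}
That lower bound rests on the \emph{$p$-bit rational precision assumption} of \citet{sanford}.
The transformer is defined by exact arithmetic, and rounding its embeddings and head outputs to $p$ bits must leave its answers unchanged.
Two kinds of transformer fall outside this assumption: those that depend on rounding, and those that depend on unlimited precision.
We treat both.

\paragraph{Our Contributions.}
All results concern consecutive positions and one attention layer.
\begin{itemize}
\item For rounded attention weights, in \S\ref{sec:rounded} we construct a concise family with two softmax heads, embedding dimension $6$ and c-size $O(\log N)$, in place of $\Theta(N\log N)$.
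The positive result of \citeauthor{hampe} thus extends to their hard case.
In floating point the construction needs no feedforward layer.

\item For exact arithmetic, in \S\ref{sec:lower} we remove the precision assumption from the lower bound.
If $L$ feedforward layers of width $W$ follow attention, then dictionaries of length $n$ require $hd(L+1)\log(NW)=\Omega(n\log N)$, even for constant accuracy on random inputs.

\item In \S\ref{sec:upper} we match this bound up to a constant factor, however the resources are divided among $h$, $d$, $L$ and $W=\Omega(N)$.
We also sharpen the known infinite-precision size bound $N^{\Omega(1)}$ to $\Theta((N\log N)^{1/3})$, counting nonzero feedforward parameters.
\end{itemize}

\paragraph{Related work.}
Communication lower bounds for one layer appear in \citet{peng}, \citet{sanford} and \citet{hampe}.
The closest results for infinite precision use the VC-dimension method of \citet{koz24} and \citet{koz25}, which \citet{koz26} apply to indexing.
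For dictionary lookup that method gives $\max\{h,d,P\}\ge N^{\Omega(1)}$, where $P$ counts feedforward parameters.
This leaves open whether constant $h$ and $d$ suffice with a constant number of feedforward layers of polynomial width, which is what the 1-layer upper bound of \citeauthor{hampe} uses.
We show that $hd=\Theta(N)$ in that regime.
\citet{hsu} and \citet{rajaraman} bound the number of heads needed for parity by clearing softmax denominators; the latter also treat multi-hop induction and generic Boolean functions.

Our lower bound combines the splitting of attention sums from these papers with the layer-by-layer counting of \citet{bmm} and \citet{bhlm}.
Our matching construction uses their bit extraction technique, and the observation of \citet{koz24} that softmax can pack an input into one real number.

Transformers with rounded operations are studied by \citet{li} and \citet{park}; the latter exploit the non-associativity of addition, which we do not use.
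That small attention weights round to zero is familiar, as a limitation \citep{merrill} and as a way to obtain hard attention \citep{li}.
The step added here is to let the matching key move this cutoff along the sequence.
Matching keys by a quadratic score is standard \citep{yang}.

\section{Preliminaries}

\subsection{Conventions}
We write $[n]=\{0,\dots,n-1\}$, and $\{x\}$ for the fractional part of $x$.
The base of $\log$ is $2$.
The vocabulary is $[N]$ with $N\ge2$, and $b=\lceil\log N\rceil$.

\subsection{Dictionary Lookup}
An input with a dictionary of length $n\le N$ is a token sequence
\[
k_0,v_0,\dots,k_{n-1},v_{n-1},k^*
\]
with distinct keys $k_i$ and $k^*=k_j$ for some $j\in[n]$.
The correct output is $v_j$.
We set $k_n=k^*$.
We write a position as $2i+o$ with $o\in\{0,1\}$, and put $\bar o=1-o$.
A \emph{random input} of length $n$ has a uniformly random sequence of $n$ distinct keys, independent uniform values, and a uniform $j$.

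\subsection{Transformer Models}

\paragraph{Layers.}
Token $\tau$ at position $y$ is embedded as $\mat w(\tau)+\mat p(y)\in\R^d$.
As in \citet{hampe}, a \emph{1-layer transformer} has one attention layer and may also have position-wise feedforward layers.
Each of these is an affine map, a ReLU and another affine map; its \emph{width} is its number of ReLU units.

A head computes queries and keys in $\R^{d_{\rm key}}$ and value vectors in $\R^d$ by linear maps.
Its scores are query--key dot products divided by $\sqrt{d_{\rm key}}$.
Its attention weights are the softmax of the scores or, for \emph{average hard attention}, are uniform on the positions of maximum score.
The outputs of the $h$ heads are added.
An unembedding matrix maps the final vector at position $2n$ to $N$ logits, and the largest logit gives the answer, with ties broken in a fixed order.
Residuals and layernorms are optional.

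\paragraph{Arithmetic.}
We consider three models.
\begin{itemize}
\item[] \textbf{Exact.} Parameters are arbitrary reals and nothing is rounded.

\item[] \textbf{$q$-bit attention weights.} Each softmax weight is rounded to the nearest multiple of $2^{-q}$ before it multiplies its value vector. Nothing else is rounded.

\item[] \textbf{Floating point.} Numbers have the IEEE binary format with $m$ significant bits and $E$ exponent bits, including subnormal numbers.
Every operation, including $\exp$, is rounded to nearest.
As in \citet{park}, softmax subtracts the maximum score, exponentiates, and divides by the sum.
Sums may be evaluated in any order and with any bracketing.
\end{itemize}

\subsection{The Size of Transformers}
The c-size is $hdp$, where $p$ is the number of bits in a stored number.
For exact arithmetic we use instead the number $L$ of feedforward layers after attention, which need not be constant, and their maximum width $W$ (with $W=1$ if $L=0$).
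We let $\lambda$ be the number of layernorms applied after the heads are added.

\section{Rounded Attention: A Concise Family of 1-Layer Transformers}
\label{sec:rounded}

The softmax denominator can carry the location $j$ of the matching key to every position.
In exact arithmetic it factors out of the sum over the value positions, and the communication argument depends on this.
It does not factor out once the weights are rounded.
We arrange that one head keeps exactly the values $v_0,\dots,v_j$, with equal weights, and another keeps exactly $v_0,\dots,v_{j-1}$.
The difference is $v_j$.

\begin{theorem}
\label{thm:fixed}
For every $N$ and every $q\ge3b+7$, there is a 1-layer transformer with $q$-bit attention weights that performs dictionary lookup in the consecutive positions case for all lengths $n\le N$.
It has two softmax heads, embedding dimension $6$, one feedforward layer of width $6$ before attention, no residuals and no layernorm.
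All parameters, activations, scores and logits are multiples of $2^{-q}$ of magnitude $O(qN^2)$.
For $q=3b+7$ the c-size is $O(\log N)$.
\end{theorem}

\begin{proof}
Let $\eta=2^{-q}$ and $\eps=2^{-2b-3}$, so that $\eps\le1/(8N^2)$ and $\eta\le\eps/(16N)$.
Let $G$ be a multiple of $\eps/2$ with $|G-\ln(1/\eta)|\le\eps/4$.

\emph{Embedding.}
Set
\[
\mat w(\tau)=[\tau,\tau^2,\tau,0,0,0]^\top,\qquad
\mat p(2i+o)=[0,0,0,o,\bar o,(4-2o)i]^\top.
\]
The feedforward layer computes $\relu(\tau-N^2o)$, $\relu(\tau^2-N^2o)$ and $\relu(\tau-N^2\bar o)$, and copies the last three coordinates.
Its output is
\[
\mat x=[\bar o\tau,\ \bar o\tau^2,\ o\tau,\ o,\ \bar o,\ (4-2o)i]^\top.
\]
At position $2n$ this is $[k^*,(k^*)^2,0,0,1,4n]^\top$.

\emph{Scores.}
Call the heads $+$ and $-$, and let $d_{\rm key}=4$.
The key at position $2i+o$ and the query at position $2n$ are the following linear images of $\mat x$:
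\begin{align*}
\mat k^\pm&=[\bar o\tau,\ \ \bar o,\ \ 4\bar o+2o,\ \ -q\bar o\tau^2-\eps(4-2o)i+o(-G\pm\eps)]^\top,\\
\mat q&=2\,[2qk^*,\ \ -q(k^*)^2,\ \ \eps n,\ \ 1]^\top.
\end{align*}
The scores are therefore
\[
s^\pm_{2i}=4\eps(n-i)-q(k_i-k^*)^2,\qquad
s^\pm_{2i+1}=2\eps(n-i)-G\pm\eps .
\]

\emph{The denominator.}
Put $y=2\eps(n-j)$.
In either head, positions $2j$ and $2n$ contribute $e^{2y}+1=2e^y\cosh y$ to the softmax denominator $Z^\pm$.
Since $4\eps N\le1/4$, every other position contributes at most $2\eta$, for a total of at most $4N\eta\le\eps/4$.
Also $0\le\ln\cosh y\le y^2/2\le2\eps^2N^2\le\eps/4$.
Hence
\[
0\le\ln Z^\pm-\ln2-y\le\eps/2 .
\]
Before rounding, the weight on the position of $v_i$ is thus
\begin{equation}
\label{eq:cutoff}
\frac\eta2\exp\bigl(2\eps(j-i)\pm\eps+\delta^\pm\bigr),\qquad |\delta^\pm|\le\tfrac34\eps .
\end{equation}

\emph{Rounding.}
The exponent in \eqref{eq:cutoff} is nonzero and less than $1<\ln3$.
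So the weight rounds to $\eta$ if the exponent is positive, and to $0$ if it is negative.
The exponent is positive exactly when $i\le j$ in head $+$, and exactly when $i<j$ in head $-$.

\emph{Output.}
Head $\pm$ uses the value vector $\pm[o\tau,o,0,0,0,0]^\top$, which vanishes at even positions.
The first two coordinates of the sum of the heads are
\[
\eta\sum_{i\le j}\begin{bmatrix}v_i\\1\end{bmatrix}
-\eta\sum_{i<j}\begin{bmatrix}v_i\\1\end{bmatrix}
=\eta\begin{bmatrix}v_j\\1\end{bmatrix}.
\]
Row $\tau$ of the unembedding matrix is $[2\tau,-\tau^2,0,0,0,0]$.
The logit of $\tau$ is $\eta\,(v_j^2-(\tau-v_j)^2)$, whose unique maximum is at $\tau=v_j$.
The claim about the numbers used can be read from the displayed formulas.
\end{proof}

The c-size is optimal up to a constant factor, since the final vector has $dp$ bits and must take at least $N$ values.
There is no conflict with Theorem 5.1 of \citet{hampe}, which concerns heads whose attention weights are not rounded.

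Theorem~\ref{thm:fixed} rounds at just one place and uses a feedforward layer before attention.
The next theorem rounds every operation and uses attention alone.

\begin{theorem}
\label{thm:float}
Suppose $3b+E+5\le m<2^{E-2}$.
There is a 1-layer floating point transformer that performs dictionary lookup in the consecutive positions case for all lengths $n\le N$, under every order of summation.
It has two softmax heads, embedding dimension $6$, no feedforward layer, no residuals and no layernorm.
For $E=\lceil\log b\rceil+6$ and $m=3b+E+5$ the c-size is $O(\log N)$.
\end{theorem}

For example, double precision ($m=53$, $E=11$) covers every $N\le4096$.
The proof, in Appendix~\ref{app:float}, uses the underflow threshold as the cutoff.

\section{Exact Arithmetic: Theoretical Bounds}

We now remove the limit on precision and do no rounding.
The role of $p$ in the c-size is then played by $L\log W$.

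\subsection{Exact Arithmetic: A 1-Layer Lower Bound}
\label{sec:lower}

The following theorem allows the input to attention to be any function of the token and its position.
In particular, feedforward layers and layernorms before attention are unrestricted.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $T$ be an exact 1-layer transformer with softmax or average hard attention heads, let $n\le N$, and put
\[
s=C\,hd\,(L+1)\,(\log(NW)+\lambda).
\]
\begin{enumerate}
\item[(a)] If $T$ is correct for all dictionaries of length $n$, then $s\ge n\log N$.
\item[(b)] If $T$ has accuracy $a>0$ on random inputs of length $n$, then $s\ge an\log(aN/e)$.
\item[(c)] If $T$ is as in (a) and $L=\lambda=0$, then $h\ge n/(3\log(8en))$, whatever the value of $d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
For constant $L$ and $\lambda$ and polynomial $W$, part (a) gives $hd=\Omega(n)$ at any precision.
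Part (b) gives $a\le\max\{2e/N,\ s/n\}$.
Thus the transformer of Theorem~\ref{thm:fixed}, which is always correct, has accuracy $O((\log N)/n)$ if its rounding is turned off.

\subsection{Exact Arithmetic: A Matching Upper Bound}
\label{sec:upper}

Adding the heads leaves only $d$ numbers, whereas the lower bound allows about $hd$.
To match it, we give each head one block of the dictionary and let the matching key silence the heads of the other blocks.

\begin{theorem}
\label{thm:upper}
Let $n\le N$, and let $h,g,r,\ell$ be positive integers with $hgr\ge n$.
There is an exact 1-layer transformer that performs dictionary lookup in the consecutive positions case for all lengths at most $n$.
It has $h$ softmax heads, embedding dimension $O(g)$, residuals, no layernorm, one feedforward layer before attention and $L=2\lceil rb/\ell\rceil+1$ after it.
These layers have width $O(g+2^\ell)$, and $O(g+2^\ell L)$ nonzero parameters in total.
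\end{theorem}

\begin{proof}
Give the indices $i\in[n]$ distinct addresses $(t_i,c_i,\rho_i)\in[h]\times[g]\times[r]$, and set $(t_n,c_n,\rho_n)=(0,0,0)$.
Let $\mat u_c\in\R^g$ be the $c$th unit vector, let $n'\le n$ be the length of the input dictionary, and let $\Lambda$ be a large parameter.

\emph{Attention.}
The position embedding includes $o\,\mat u_{c_i}$ and $\bar o\,[\mat u_{c_i},\rho_i]$.
As in Theorem~\ref{thm:fixed}, a feedforward layer with $g+2$ units computes $\bar o\tau$, $\bar o\tau^2$ and $o\tau\,\mat u_{c_i}$.
Head $t\in[h]$ uses the scores
\begin{align*}
s_{2i}&=\Lambda(t-t_i)^2-\Lambda^2(k_i-k^*)^2-\Lambda^{2+3(i-n')},\\
s_{2i+1}&=-\Lambda-\Lambda(t-t_i)^2-(\rho_i+1)\,b\ln2 .
\end{align*}
To write these as dot products, it suffices to add the position coordinates
\[
1,\quad o,\quad (-1)^ot_i,\quad(-1)^ot_i^2,\quad o\rho_i,\quad\bar o\Lambda^{3i},\quad\Lambda^{-3i}.
\]
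The value vectors occupy $2g+1$ further coordinates.
They are $[\mat 0,\mat u_{c_i},\rho_i]/h$ at position $2i$ and $[e^\Lambda v_i\mat u_{c_i},\mat 0,0]$ at position $2i+1$.

Let $\Lambda\to\infty$.
The matching key has score $\Lambda(t-t_j)^2-O(1/\Lambda)$.
Every other even position, including $2n'$, has score at most $\Lambda h^2-\Lambda^2$, and every odd position has score at most $-\Lambda$.
So in each head the weight of position $2j$ tends to $1$.
The weight of position $2i+1$, multiplied by $e^\Lambda$, is asymptotic to
\[
2^{-(\rho_i+1)b}\exp\bigl(-\Lambda(t-t_i)^2-\Lambda(t-t_j)^2\bigr),
\]
which tends to $0$ unless $t=t_i=t_j$.
The sum of the heads therefore tends to $[\mat X,\mat u_{c_j},\rho_j]$, where
\[
\mat X[c]=\sum_{i<n':\ t_i=t_j,\ c_i=c}v_i\,2^{-(\rho_i+1)b}\ \in[0,1).
\]
The remaining layers will not depend on $\Lambda$, and will read only this vector, the constant coordinate and their own scratch coordinates.
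They are continuous and there are finitely many inputs.
So it suffices that they give a strict maximum at $v_j$ on the limit vectors; some finite $\Lambda$ then works for all inputs.

\emph{Decoding.}
One layer computes
\[
x=\sum_{c\in[g]}\relu\bigl(\mat X[c]-1+\mat u_{c_j}[c]\bigr)=\mat X[c_j].
\]
Since $v_j$ is digit $\rho_j+1$ of $x$ in base $2^b$,
\begin{equation}
\label{eq:digit}
v_j=2^b\{2^{b\rho_j}x\}-\{2^{b(\rho_j+1)}x\}.
\end{equation}
To compute $\{2^ux\}$ for an integer $0\le u\le rb$, we repeat the update
\[
y=\min\{\ell,u\},\qquad (x,u)\leftarrow(\{2^yx\},\ u-y)
\]
$\lceil rb/\ell\rceil$ times.
One layer computes $y=u-\relu(u-\ell)$.
Next, $\{2^yx\}=\varphi(y+x)$, where $\varphi(z)=\{2^{\lfloor z\rfloor}\{z\}\}$.
The interval $[0,\ell+1)$ splits into fewer than $2^{\ell+1}$ half-open intervals on which $\varphi$ is affine.
On the finitely many arguments that occur, $\varphi$ agrees with a continuous piecewise linear function with at most $2^{\ell+2}$ pieces.
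A second layer of width $O(2^\ell)$ computes this function.
Overwriting a coordinate in the presence of a residual costs $O(1)$ more units.

We run this process in parallel for both terms of \eqref{eq:digit}.
The unembedding then forms the logits $2\tau v_j-\tau^2$.
\end{proof}

\begin{corollary}
\label{cor:tight}
There is an absolute constant $C$ such that the following holds for all $n\le N$, $h\ge1$, $d\ge C$, $L\ge C$ and $W\ge CN$.
An exact 1-layer transformer without layernorm that has these parameters and is correct on all dictionaries of length $n$ exists if $hdL\log W\ge Cn\log N$, and does not exist if $hdL\log W<(n\log N)/C$.
\end{corollary}

\begin{proof}
The second claim is Theorem~\ref{thm:lower}(a).
For the first, let the dimension and width in Theorem~\ref{thm:upper} be at most $C_0g$ and $C_0(g+2^\ell)$.
Take
\[
g=\min\{n,\lfloor d/C_0\rfloor\},\qquad
\ell=\Bigl\lfloor\log\frac{W}{2C_0}\Bigr\rfloor,\qquad
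r=\Bigl\lfloor\Bigl\lfloor\frac{L-1}2\Bigr\rfloor\frac\ell b\Bigr\rfloor .
\]
For large $C$ the construction fits within $d$, $L$ and $W$, and $\ell\ge\max\{b,\frac12\log W\}$.
Hence $r\ge1$ and $r=\Omega(L\log W/\log N)$, which gives $hgr\ge n$.
\end{proof}

In particular, with $n=N$, constant $L$ and polylogarithmic $hd$, the width must be $2^{N/\mathrm{polylog}\,N}$.
The same methods determine the exponent for the size measure of \citet{koz25}, when zero parameters are not counted.

\begin{corollary}
\label{cor:size}
Let $P$ be the number of nonzero feedforward parameters.
Among exact 1-layer transformers without layernorm that are correct for all lengths $n\le N$, the least value of $\max\{h,d,P\}$ is $\Theta((N\log N)^{1/3})$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:lower}.

\section{Conclusion}

For one attention layer, the gap between the same position and consecutive positions formats depends on the arithmetic.
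With rounded attention weights, consecutive positions also admit c-size $\Theta(\log N)$.
With exact arithmetic the gap persists at any precision, and Corollary~\ref{cor:tight} gives its size.

Several questions remain.
Our concise constructions use two heads and are tuned to the number format.
We make no claim about implementations that reorganize softmax, or about whether training finds such solutions.
The lower bound covers ReLU but not smooth activations.
Finally, for exact transformers with nothing between attention and the unembedding, the least number of heads lies between $\Omega(n/\log n)$ and $n$; the upper bound is the attention layer of Theorem~\ref{thm:upper} with $g=r=1$.
We have not closed this logarithmic gap.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(1998)]{bmm}
P.~Bartlett, V.~Maiorov, and R.~Meir.
Almost linear VC-dimension bounds for piecewise polynomial networks.
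\emph{Neural Computation}, 10, 1998.

\bibitem[Bartlett et~al.(2019)]{bhlm}
P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{JMLR}, 20, 2019.

\bibitem[Goldberg and Jerrum(1995)]{gj}
P.~Goldberg and M.~Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18, 1995.

\bibitem[Hampe et~al.(2026)]{hampe}
A.~Hampe, L.~Strobl, D.~Angluin, and R.~Frank.
Concise one-layer transformers can perform dictionary lookup.
COLM, 2026. arXiv:2503.22076.

\bibitem[Hsu(2026)]{hsu}
D.~Hsu.
Lower bounds for one-layer transformers that compute parity.
arXiv:2605.12171.

\bibitem[Kozachinskiy(2024)]{koz24}
A.~Kozachinskiy.
Lower bounds on transformers with infinite precision.
arXiv:2412.20195.

\bibitem[Kozachinskiy et~al.(2025)]{koz25}
A.~Kozachinskiy, F.~Urrutia, H.~Jimenez, T.~Steifer, G.~Pizarro, M.~Fuentes, F.~Meza, C.~Calderon, and C.~Rojas.
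Strassen attention, split VC dimension and compositionality in transformers.
arXiv:2501.19215.

\bibitem[Kozachinskiy et~al.(2026)]{koz26}
A.~Kozachinskiy, V.~Opazo, and F.~Urrutia.
Indexing: the beginning and the end.
arXiv:2607.22361.

\bibitem[Li et~al.(2024)]{li}
Z.~Li, H.~Liu, D.~Zhou, and T.~Ma.
Chain of thought empowers transformers to solve inherently serial problems.
arXiv:2402.12875.

\bibitem[Merrill and Sabharwal(2023)]{merrill}
W.~Merrill and A.~Sabharwal.
A logic for expressing log-precision transformers.
NeurIPS, 2023.

\bibitem[Park et~al.(2026)]{park}
S.~Park, Y.~Park, and G.~Hwang.
On the expressive power of floating-point transformers.
arXiv:2601.16450.

\bibitem[Peng et~al.(2024)]{peng}
B.~Peng, S.~Narayanan, and C.~Papadimitriou.
On limitations of the transformer architecture.
COLM, 2024.

\bibitem[Rajaraman et~al.(2026)]{rajaraman}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye.
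The head complexity of Boolean functions in single-layer attention.
arXiv:2609.04046.

\bibitem[Sanford et~al.(2024)]{sanford}
C.~Sanford, D.~Hsu, and M.~Telgarsky.
One-layer transformers fail to solve the induction heads task.
arXiv:2408.14332.

\bibitem[Warren(1968)]{warren}
H.~Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the AMS}, 133, 1968.

\bibitem[Yang et~al.(2025)]{yang}
A.~Yang et~al.
The transformer cookbook.
arXiv:2510.00368.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:float}}
\label{app:float}

\begin{proof}
The least positive number in the format is $\eta=2^{3-m-2^{E-1}}$, and every multiple of $\eta$ of magnitude at most $2^m\eta$ is representable.
Since $m<2^{E-2}$, numbers up to $2^{2m}$ do not overflow.
Set
\[
\eps=2^{-b-2},\qquad \Lambda=2^E,\qquad M=2^{m+2b}.
\]
Let $G$ be a multiple of $\eps$ with $|G-\ln(2/\eta)|\le\eps/2$.
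Then $2\eps N\le1/2$ and $1<G<\Lambda-2$.

\emph{Embedding.}
Set
\[
\mat w(\tau)=[\tau,\tau^2,\tau,0,0,0]^\top,\qquad
\mat p(2i+o)=[Mo,Mo,M\bar o,o,\bar o,i]^\top,
\]
and let $\mat x$ be their rounded sum.
The spacing of the format just above $M$ is $2^{2b+1}$, so $M+\tau$ and $M+\tau^2$ round to $M$.
Consequently
\[
\mat x[0]-Mo=\bar o\tau,\qquad
\mat x[1]-Mo=\bar o\tau^2,\qquad
\mat x[2]-M\bar o=o\tau .
\]
Each left side is a linear form in $\mat x$ with two nonzero coefficients, and is evaluated exactly in any order.

\emph{Scores.}
With $d_{\rm key}=4$, take the keys and the query at position $2n$ to be
\[
\mat k^\pm=[\bar o\tau,\ \bar o\tau^2,\ \bar o,\ -2\eps i+o(-G\pm\eps)]^\top,\qquad
\mat q=2\,[2\Lambda k^*,\ -\Lambda,\ -\Lambda(k^*)^2,\ 1]^\top .
\]
Their entries, and every product and partial sum in their dot product, are multiples of $\eps$ of magnitude at most $8\Lambda N^2\le2^m\eps$.
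So the scores
\[
s^\pm_{2i}=-\Lambda(k_i-k^*)^2-2\eps i,\qquad
s^\pm_{2i+1}=-G-2\eps i\pm\eps
\]
are computed exactly.
The maximum is $s^\pm_{2j}=-2\eps j$, and subtracting it is also exact.

\emph{Exponentials.}
Position $2j$ gives $1$.
Position $2n$ gives the rounding $u$ of $e^{-2\eps(n-j)}$, and $1/2\le u\le1-\eps$.
Every other even position gives $0$, because $e^{-\Lambda+1/2}<\eta/2$.
Position $2i+1$ gives the rounding of
\[
\frac\eta2\exp\bigl(2\eps(j-i)\pm\eps+\delta\bigr),\qquad|\delta|\le\eps/2 .
\]
The exponent is less than $1$.
As in \eqref{eq:cutoff}, the result is $\eta$ for $i\le j$ in head $+$ and for $i<j$ in head $-$, and is $0$ otherwise.

\emph{Normalization.}
A partial sum that includes neither $1$ nor $u$ is at most $N\eta<2^{-m-1}$.
Adding it to a representable number that is at least $1/2$ has no effect.
In every order, then, the denominator $Z$ is the rounding of $1+u$, so $1\le Z\le2-\eps$.
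Thus $\eta/Z\in(\eta/2,\eta]$ rounds to $\eta$, and division leaves the weights of the odd positions unchanged.

\emph{Output.}
Use the value vectors and unembedding of Theorem~\ref{thm:fixed}.
The value vectors at even positions are exactly zero.
All remaining products and partial sums are multiples of $\eta$ of magnitude at most $2N^2\eta\le2^m\eta$, so they are exact.
The logit of $\tau$ is again $\eta\,(v_j^2-(\tau-v_j)^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:size}}
\label{app:lower}

We use the theorem of \citet{warren} in the form given by \citet{gj}: if $M\ge\kappa$, then $M$ real polynomials of degree at most $D\ge1$ in $\kappa$ variables realize at most $(8eDM/\kappa)^\kappa$ sign vectors in $\{-,0,+\}^M$.
For $M<\kappa$ there are at most $3^\kappa$ sign vectors.
Together these give the following.

\begin{lemma}
\label{lem:warren}
For $M,\Delta\ge1$, any $M$ real polynomials of degree at most $\Delta\kappa$ in $\kappa$ variables realize at most $(8e\Delta M)^\kappa$ sign vectors.
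\end{lemma}

Fix a sequence $K_0$ of $n$ distinct keys, and let $k^*$ be its first entry.
Let $K_j$ be the cyclic shift of $K_0$ that puts $k^*$ at index $j$.
For $v\in[N]^n$, define the \emph{answer vector} $f(v)\in[N]^n$ by letting $f(v)_j$ be the output of $T$ on keys $K_j$, values $v$ and target $k^*$.

\begin{lemma}
\label{lem:count}
Let $\kappa=h(d+1)$.
The number of distinct answer vectors is at most
\[
(2n+1)^h\,(8e\,12^\lambda nW)^{\kappa L}\,(8e\,12^\lambda nN^2)^\kappa .
\]
\end{lemma}

\begin{proof}
We partition $[N]^n$ into classes, and refine the partition until $f$ is constant on each class.

\emph{Attention.}
The vector entering attention at position $2n$ depends on neither $j$ nor $v$.
So the scores and value vectors at odd positions depend only on $v$, and those at even positions only on $j$.
A softmax head $t$ therefore outputs
\[
\frac{\mat A_t(v)+\mat B_{t,j}}{Z_t(v)+Y_{t,j}}.
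\]
Here $Z_t$ is the sum of the exponentiated scores at odd positions, and $\mat A_t\in\R^d$ is the correspondingly weighted sum of value vectors.
The constants $Y_{t,j}$ and $\mat B_{t,j}$ are the same sums over even positions.

For an average hard head, let $\mu_t(v)$ be the maximum score at an odd position, $Z_t$ the number of odd positions attaining it, and $\mat A_t$ the sum of their value vectors.
Define $\nu_{t,j}$, $Y_{t,j}$ and $\mat B_{t,j}$ likewise for even positions.
The output is $\mat A_t/Z_t$, the fraction above, or $\mat B_{t,j}/Y_{t,j}$, according as $\mu_t$ is greater than, equal to or less than $\nu_{t,j}$.
These comparisons split $[N]^n$ into at most $(2n+1)^h$ \emph{initial classes}.

Let $\theta=(\mat A_t,Z_t)_{t\in[h]}\in\R^\kappa$.
On each initial class and for each $j$, the sum of the heads is $\mat F(\theta)/Q(\theta)$, where $\mat F$ and $Q$ have degree at most $h$ and $Q>0$ on the class.

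\emph{Invariant.}
Suppose that $i$ layernorms have been applied since the heads were added.
On each class and for each $j$, we maintain that the sum of the heads and all vectors computed from it so far have the form $\mat F/Q$, with a common positive denominator $Q$.
The numerators and $Q$ are polynomials in $\theta$ and positive quantities $\sigma_1,\dots,\sigma_i$.
They have degree at most $2^ih$, where $\sigma_l$ is assigned degree $2^{l-1}h$.
Moreover $\sigma_l^2=R_l(\theta,\sigma_1,\dots,\sigma_{l-1})$ for a polynomial $R_l$ of degree at most $2^lh$.

Affine maps and residuals preserve this form.
A layernorm with parameters $\gamma,\beta$ and stabilizer $\eps_0\ge0$ sends $\mat F/Q$ to
\[
\gamma\odot\frac{\mat F-\operatorname{mean}(\mat F)}{\sigma_{i+1}}+\beta,\qquad
\sigma_{i+1}=\sqrt{\operatorname{var}(\mat F)+\eps_0Q^2},
\]
and $\sigma_{i+1}>0$ whenever the layernorm is defined.
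The common denominator $Q\sigma_{i+1}$ restores the invariant.

\emph{Signs.}
We remove square roots by the usual squaring argument.
Let $H$ be a polynomial of degree at most $D$ in $\theta,\sigma_1,\dots,\sigma_i$.
Using $\sigma_i^2=R_i$, write $H=H_0+H_1\sigma_i$ with $H_0$ and $H_1$ free of $\sigma_i$; this does not increase the degree.
The sign of $H$ is determined by the signs of $H_0$, $H_1$ and $H_0^2-H_1^2R_i$, which have degree at most $2D$.
Repeating this, the sign of any numerator in the invariant is determined by the signs of at most $3^\lambda$ polynomials in $\theta$ alone, of degree at most $4^\lambda h\le4^\lambda\kappa$.

\emph{Refinement.}
At a feedforward layer, split each class by the signs of the at most $nW$ inputs to ReLU units, taken over all $j$.
By Lemma~\ref{lem:warren}, each class splits into at most $(8e\,12^\lambda nW)^\kappa$ parts.
On each part and for each $j$, every ReLU acts as the identity or as zero, so the invariant is preserved.
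Finally, split by the signs of the at most $nN^2$ differences between logits.
This multiplies the number of classes by at most $(8e\,12^\lambda nN^2)^\kappa$, and makes $f$ constant on each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $n\le N$, the bound in Lemma~\ref{lem:count} is at most $2^s$ for a suitable absolute constant $C$.

(a) Correctness means $f(v)=v$ for every $v$, so $N^n\le2^s$.

(b) We may assume that $u=aN$ is at least $1$.
Let $J$ be the number of coordinates in which $f(v)$ and $v$ agree.
If $K_0$, $j$ and $v$ are uniform, then $(K_j,v,k^*)$ is a random input, so $\mathbb E J=an$.
For fixed $K_0$, summing over the possible answer vectors $z$ gives
\[
\mathbb E_v\,u^J\le\sum_z\mathbb E_v\,u^{|\{j:\,z_j=v_j\}|}
\le2^s\Bigl(1+\frac{u-1}N\Bigr)^n\le2^se^{an}.
\]
Averaging over $K_0$ and applying Jensen's inequality yields $(aN)^{an}\le2^se^{an}$.

(c) Restrict to $v\in\{0,1\}^n$.
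The answer is then determined by the sign of the difference between the logits of $1$ and $0$.
Let $\mat c$ be the difference between those two rows of the unembedding matrix.
On each initial class and for each $j$, this sign is that of a polynomial of degree at most $h$ in the $2h$ numbers $\mat c\cdot\mat A_t$ and $Z_t$.
Lemma~\ref{lem:warren} gives
\[
2^n\le(2n+1)^h(8en)^{2h}\le(8en)^{3h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
For the upper bound, apply Theorem~\ref{thm:upper} with $n=N$, $h=g=\lceil(Nb)^{1/3}\rceil$, $r=\lceil N/(hg)\rceil$ and $\ell=1$.
Then $rb\le(Nb)^{1/3}+b$, so $h$, $d$ and $P$ are all $O((Nb)^{1/3})$.

For the lower bound, take $n=N$ and refine the initial classes in a single step.
At most $P$ ReLU units have a nonzero incoming weight, and the others are constant.
For each $j$ and each of the at most $2^P$ on/off patterns of these units, list the numerators of their inputs and of the logit differences.
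This gives at most $N2^P(P+N^2)$ polynomials in $\theta$ of degree at most $h$.
Their signs determine the true pattern for each $j$, one layer at a time, and hence determine $f(v)$.
By Lemma~\ref{lem:warren},
\[
N^N\le(2N+1)^h\bigl(8eN2^P(P+N^2)\bigr)^{h(d+1)} .
\]
Thus $hd\,(P+\log N)=\Omega(N\log N)$, which forces $\max\{h,d,P\}=\Omega((N\log N)^{1/3})$.
\end{proof}

\end{document}
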